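# A SHORT PROOF OF THE MEAN INTEGRATED SQUARED ERROR AND DEFICIENCY EXPANSIONS FOR RECURSIVE KERNEL ESTIMATORS OF SMOOTH DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirose (1997) expanded the density-weighted mean integrated squared error (MISE) of a recursive kernel estimator of a smooth distribution function. He also expanded the deficiency of the empirical distribution function relative to it. We give a short proof of both theorems, with the same conclusions and slightly weaker assumptions on the density and the bandwidths. The integrated second moment of each summand of the estimator is itself the mean of a kernel estimator, that of the distribution function of a difference of two observations at zero. One elementary bias lemma therefore gives both the bias and the variance.

## 1. Introduction

Consider independent observations $X_1,X_2,\ldots$ from a cumulative distribution function (c.d.f.) $F$ with density $f$. A smooth estimator of $F$ is usually judged against the empirical distribution function

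$$F_n(x)=\frac1n\sum_{j=1}^n I(X_j\le x).$$

Kernel estimators with a single bandwidth were studied by Nadaraya [9], Azzalini [1] and Swanepoel [13], among others. Reiss [11] and Falk [3] measured their advantage over $F_n$ by the deficiency of Hodges and Lehmann [6]. Exact formulas for their unweighted MISE can be found in Chacón, Monfort and Tenreiro [2].

Isogai and Hirose [7] gave each observation its own bandwidth, which makes the estimator recursive. Slaoui [12] later considered more general step sizes. For the estimator of [7], Hirose [4, Theorems 3.1 and 3.2] expanded the MISE and the deficiency, allowing signed kernels and bandwidths that need not vary regularly. We know of no other proof of these theorems in that generality.

Much of the work in [4] concerns the variance. As is customary (compare Tenreiro [14]), it is first expanded at a fixed point $x$. This produces a leading term and three corrections. Each correction is then integrated and estimated, in two auxiliary lemmas, and the bias requires a fourth Taylor argument.

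We integrate over $x$ first. Since the weight in the MISE is $f$, this replaces $x$ by a new observation. The integrated second moment of a summand then becomes the mean of a kernel estimator of $P(X_1-X_2\le0)=1/2$, so the bias calculation applies to it. The integrated squared mean is $\int F^2f=1/3$, up to a negligible error. Subtracting gives the variance, and the three corrections never arise.

The tools are classical. Our one lemma is the usual bias calculation for kernels, in the tradition of Parzen [10]. The function $b=2kK$, the use of Toeplitz's lemma and the passage from MISE to deficiency all occur in [4]. Hjort [5] expresses the MISE of a kernel *density* estimator through the law of $X_1-X_2$, and notes that this is implicit in earlier work. Our contribution is to use that law to reduce the variance calculation of [4] to the bias calculation.

Section 2 fixes the notation, Section 3 states the results, and Section 4 proves them without using any result of [4].

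## 2. Recursive kernel estimators

Integrals without limits extend over the real line. For an integer $r\ge0$, let $\mathcal K_r$ consist of the integrable Borel functions $l$, possibly signed, for which

$$\int|t^{r+1}l(t)|\,dt<\infty,\qquad \int l(t)\,dt=1,\qquad \int t^il(t)\,dt=0\quad(1\le i\le r).$$

The last condition is empty when $r=0$. For $l\in\mathcal K_r$ put

$$\mu_{r+1}(l)=\frac1{(r+1)!}\int t^{r+1}l(t)\,dt.$$

Fix an integer $m\ge1$, a kernel $k\in\mathcal K_m$ and positive bandwidths $h_j\to0$. With $K(z)=\int_{-\infty}^zk(t)\,dt$, the estimator of [7] is

$$\hat F_n(x)=\frac1n\sum_{j=1}^nK\left(\frac{x-X_j}{h_j}\right).$$

Set $b=2kK$. Since $K$ is bounded and absolutely continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$, we have

$$K^2(z)=\int_{-\infty}^zb(t)\,dt\qquad\text{and}\qquad b\in\mathcal K_0. \tag{2.1}$$

## 3. Mean integrated squared error and deficiency

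Write $\|u\|^2=\int u^2(x)f(x)\,dx$ and $MISE(\hat F_n)=E\|\hat F_n-F\|^2$. We use the abbreviations

$$H_n=\frac1n\sum_{j=1}^nh_j,\qquad S_n=\frac1n\sum_{j=1}^nh_j^{m+1},$$

$$B_n=6n\,\|E\hat F_n-F\|^2,\qquad \theta=6\int tb(t)\,dt\int f^2(x)\,dx.$$

The results refer to the following conditions.

**ASSUMPTION L:**

(L$_m$) $f^2$ is integrable, and $F^{(m)}$ exists and is Lipschitz on the real line.

**ASSUMPTION H:**

(Ha) $\sum_{j=1}^nh_j\to\infty$.

(Hb) $n\left(\frac1n\sum_{j=1}^nh_j^2\right)^2\to0$.

Under (L$_m$), the derivative $f^{(m)}=F^{(m+1)}$ exists almost everywhere and is bounded.

**THEOREM 3.1.** *Let $m\ge1$ and $k\in\mathcal K_m$. If (L$_m$) and (Ha) hold, then as $n\to\infty$,*

$$
\begin{aligned}
MISE(\hat F_n)={}&\frac1{6n}+S_n^2\,\mu_{m+1}^2(k)\int\left(f^{(m)}(x)\right)^2f(x)\,dx\\
&-\frac{H_n}{n}\int tb(t)\,dt\int f^2(x)\,dx+o\left(S_n^2+\frac{H_n}n\right).
\end{aligned}
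$$

The number of observations with which the empirical distribution function matches $\hat F_n$ is

$$j(n)=\min\left\{i\ge1: MISE(F_i)\le MISE(\hat F_n)\right\}.$$

The next two results describe the relative efficiency $j(n)/n$ and the deficiency $j(n)-n$.

**PROPOSITION 3.1.** *Let $k\in\mathcal K_1$. If (L$_1$) and (Ha) hold, then*

$$\frac{j(n)}n=\frac1{1+B_n}+o(1).$$

*In particular, $\limsup j(n)/n\le1$, and $j(n)/n\to1$ if and only if $B_n\to0$.*

**THEOREM 3.2.** *Let $k\in\mathcal K_1$. If (L$_1$), (Ha) and (Hb) hold, then*

$$\text{(i)}\qquad \frac{j(n)-n}{\sum_{j=1}^nh_j}=\theta-\frac{B_n}{(1+B_n)H_n}+o(1),$$

$$\text{(ii)}\qquad \frac{j(n)-n}{\sum_{j=1}^nh_j}\to\theta\quad\text{if and only if}\quad B_n=o(H_n).$$

**Remark 3.1.** These statements contain those with the same numbers in [4]. There $f^2$ is integrable and $f^{(m)}$ exists and is bounded, with $m=1$ in the last two statements. This gives (L$_m$) by the mean value theorem. Our (Ha) and (Hb) are (H2) and (H3) of [4]. Since $h_j\to0$, (Ha) follows from either of the conditions $\sum h_j^{m+1}=\infty$ and $\sum h_j^2=\infty$ imposed in the two theorems of [4]. The almost everywhere continuity of $f^{(m)}$ assumed there is not needed.

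**Example 3.1.** Assume (L$_1$), let $k\in\mathcal K_1$ be a probability density, and take $h_n=cn^{-\alpha}$ with $c>0$ and $1/3<\alpha<1$. Then $\theta>0$ and

$$j(n)-n\sim\frac{c\,\theta}{1-\alpha}\,n^{1-\alpha}\to\infty.$$

## 4. The proofs

We use Toeplitz's lemma [8, p. 250] in this form: if $w_j>0$, $\sum w_j=\infty$ and $\varepsilon_j=o(w_j)$, then $\sum_{j\le n}\varepsilon_j=o\left(\sum_{j\le n}w_j\right)$.

**LEMMA 4.1.** *Let $r\ge0$, $l\in\mathcal K_r$ and $L(z)=\int_{-\infty}^zl(t)\,dt$. Let $W$ be a random variable with c.d.f. $G$, and suppose that $G^{(r)}$ exists and is Lipschitz. Then*

$$D_h(x)=\frac1{h^{r+1}}\left\{E\,L\left(\frac{x-W}h\right)-G(x)\right\}$$

*is bounded uniformly in $x$ and $h>0$. As $h\to0$, it converges to $(-1)^{r+1}\mu_{r+1}(l)\,G^{(r+1)}(x)$ at every $x$ where this derivative exists.*

**PROOF.** Put $R_x(u)=G(x+u)-\sum_{i=0}^rG^{(i)}(x)u^i/i!$. Since

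$$L\left(\frac{x-W}h\right)=\int l(t)\,I(W\le x-ht)\,dt,$$

Fubini's theorem and the moment conditions on $l$ give

$$D_h(x)=\int l(t)\,\frac{R_x(-ht)}{h^{r+1}}\,dt.$$

The function $R_x^{(r)}(u)=G^{(r)}(x+u)-G^{(r)}(x)$ is at most $C|u|$ in absolute value, where $C$ is the Lipschitz constant. If $G^{(r+1)}(x)$ exists, it also equals $G^{(r+1)}(x)u+o(u)$ as $u\to0$. Integrating these two relations $r$ times from $0$ gives, respectively,

$$|R_x(u)|\le\frac{C|u|^{r+1}}{(r+1)!}\qquad\text{and}\qquad\lim_{u\to0}\frac{R_x(u)}{u^{r+1}}=\frac{G^{(r+1)}(x)}{(r+1)!}.$$

The integrand above is thus dominated by $C|t^{r+1}l(t)|$. This proves the bound, and dominated convergence gives the limit. ∎

**PROOF OF THEOREM 3.1.** Let $Z_j(x)=K((x-X_j)/h_j)$.

*The mean.* Apply Lemma 4.1 with $W=X_1$, $l=k$ and $r=m$. Bounded convergence almost everywhere implies convergence in $\|\cdot\|$. Hence, with $\varphi=(-1)^{m+1}\mu_{m+1}(k)f^{(m)}$,

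$$\|EZ_j-F-h_j^{m+1}\varphi\|=o(h_j^{m+1}). \tag{4.1}$$

In particular $\|EZ_j-F\|=o(h_j)$, so the triangle inequality gives

$$\|EZ_j\|^2=\|F\|^2+o(h_j)=\frac13+o(h_j). \tag{4.2}$$

*The second moment.* Now take $W=X_1-X_2$, whose density is $g(u)=\int f(y+u)f(y)\,dy$. By the Cauchy–Schwarz inequality and the continuity of translation in $L^2$, $g$ is bounded and continuous. So the c.d.f. $G$ of $W$ is Lipschitz and $G'(0)=\int f^2$. By symmetry, $G(0)=1/2$. In view of (2.1), Lemma 4.1 applies with $l=b$, $L=K^2$ and $r=0$. At $x=0$ it gives

$$E\|Z_j\|^2=E\,K^2\left(\frac{X_2-X_1}{h_j}\right)=\frac12-\frac\theta6h_j+o(h_j). \tag{4.3}$$

*Summation.* By independence,

$$MISE(\hat F_n)=\|E\hat F_n-F\|^2+\frac1{n^2}\sum_{j=1}^n\left(E\|Z_j\|^2-\|EZ_j\|^2\right).$$

By (4.2) and (4.3), the $j$th summand is $(1-\theta h_j)/6+o(h_j)$. Toeplitz's lemma and (Ha) therefore yield

$$6n\,MISE(\hat F_n)=1+B_n-\theta_nH_n,\qquad\text{where }\theta_n\to\theta. \tag{4.4}$$

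It remains to evaluate $B_n/(6n)=\|E\hat F_n-F\|^2$. Averaging (4.1) over $j\le n$ shows in all cases that

$$\|E\hat F_n-F\|=O(S_n). \tag{4.5}$$

If $\sum h_j^{m+1}=\infty$, the same averaging and Toeplitz's lemma give $\|E\hat F_n-F-S_n\varphi\|=o(S_n)$, so that

$$\|E\hat F_n-F\|^2=S_n^2\|\varphi\|^2+o(S_n^2).$$

If $\sum h_j^{m+1}<\infty$, then $\|E\hat F_n-F\|^2$ and $S_n^2\|\varphi\|^2$ are both $O(n^{-2})$, which is $o(H_n/n)$ by (Ha). In either case, dividing (4.4) by $6n$ proves the theorem. ∎

**PROOF OF PROPOSITION 3.1 AND THEOREM 3.2.** Take $m=1$. Since $B_n\ge0$ and $H_n\to0$, the right side of (4.4) exceeds $1/2$ for large $n$. Also

$$MISE(F_i)=\frac1i\int F(x)(1-F(x))f(x)\,dx=\frac1{6i}.$$

Thus $j(n)=\lceil n/(1+B_n-\theta_nH_n)\rceil$ for large $n$, which can be written as

$$j(n)=\frac n{1+B_n}+\frac{nH_n\theta_n}{(1+B_n)(1+B_n-\theta_nH_n)}+\rho_n,\qquad 0\le\rho_n<1. \tag{4.6}$$

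The middle term is $O(nH_n)=o(n)$, and the proposition follows.

Under (Hb), (4.5) gives $B_n\to0$, so the middle term is $nH_n(\theta+o(1))$. Subtract $n$ from (4.6) and divide by $nH_n$, which tends to infinity by (Ha). This proves (i). Part (ii) follows from (i) because $1+B_n\to1$. ∎

**VERIFICATION OF EXAMPLE 3.1.** Let $T$ and $T'$ be independent with density $k$. By (2.1), $b$ is the density of $\max(T,T')$. As $ET=0$, we get $\int tb(t)\,dt=\frac12E|T-T'|>0$, so $\theta>0$.

Next, $nH_n\sim cn^{1-\alpha}/(1-\alpha)$, which gives (Ha). Since $(1+\alpha)/2$ is less than both $2\alpha$ and $1$, we have $h_j^2=o(j^{-(1+\alpha)/2})$ and hence $\sum_{j\le n}h_j^2=o(n^{(1-\alpha)/2})$. With $m=1$, this says that $nS_n^2=o(H_n)$. So (Hb) holds, and $B_n=o(H_n)$ by (4.5). Theorem 3.2 (ii) now gives the assertion. ∎
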